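# The Pareto Frontier of Randomized Learning-Augmented Contract Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

Contract scheduling turns an algorithm that needs its time budget in advance into one that can be stopped at any moment. We study randomized schedules that receive a prediction of the stopping time, and the best consistency $C^*(R)$ compatible with robustness $R$. The known lower and upper bounds differ by a factor of up to 1.76, and the upper bound is conditional for $R<2.65$. We strictly and unconditionally improve both bounds for every $R$ above the agnostic optimum $R^*\approx2.455$. We also determine the asymptotics of the frontier, with sharp constants, as $R\downarrow R^*$ and as $R\to\infty$. Finally, we show that $1/C^*(R)$ is the limit of explicit linear programs. This yields, for every $R$, an $R$-robust schedule of consistency at most $C^*(R)+\varepsilon$, computable in time polynomial in $1/\varepsilon$.

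## 1 Introduction

A planner or a diagnostic system often cannot know when its answer will be requested. Many useful algorithms, however, are *contract* algorithms: they are told their running time at the start and return nothing if stopped early. Russell & Zilberstein (1991) showed that running such an algorithm repeatedly, with growing budgets, makes it interruptible.

The resulting schedule is judged by its *acceleration ratio*, the worst-case ratio between the interruption time and the length of the longest completed contract. Doubling achieves the optimal deterministic ratio of 4. A randomly shifted geometric schedule achieves $R^*\approx2.455$ (Angelopoulos, 2015), which Zaakour et al. (2026) proved optimal.

When the interruption time is predicted, one asks for the best ratio at the predicted time (consistency) subject to a bound $R$ on the ratio at all times (robustness). The deterministic tradeoff is known (Angelopoulos & Kamali, 2023). For the randomized optimum $C^*(R)$, the best bounds are those of Zaakour et al. (2026, Theorems 3, 6 and 7):

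$$\Big(1-\frac{\ln2}{R}\Big)^{-1}\le C^*(R)\le\chi(R).\tag{1}$$

The function $\chi$ is recalled in Section 2. For $R<2.65$, the upper bound assumes that the solution of a delay differential equation is monotone and unbounded, which was checked only numerically.

### 1.1 Contribution

We first strengthen the lower bound in (1) for every $R$ (Theorems 2–4). We then prove, without any assumption, that $C^*(R)<\chi(R)$ for every $R>R^*$ (Theorem 8). Thus neither side of (1) is tight for any $R>R^*$.

The new bounds match at both ends of the frontier (Theorem 9). With $\kappa\approx3.08$ given explicitly below,

$$C^*(R)=R^*-(\kappa+o(1))(R-R^*)^{1/4}\qquad(R\downarrow R^*),\tag{2}$$

$$\frac1{C^*(R)}=1-\frac{\ln2}{R}-\Big(2\ln\frac32+o(1)\Big)\frac{e^{-R}}{R}\qquad(R\to\infty).\tag{3}$$

In place of $2\ln\frac32\approx0.811$, the two sides of (1) give $0$ and $2\ln2-\frac12\approx0.886$.

For intermediate $R$ we do not obtain a closed form for $C^*(R)$. We do characterize it as a limit of linear programs, with explicit error bounds and a fully polynomial approximation scheme (Theorem 11). In addition, our closed-form lower bounds are within 2% of $C^*(R)$ for all $R\ge2.65$ (Corollary 10). Table 1 shows that most of the gap in (1) was due to the lower bound.

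| $R$ | lower bound in (1) | our lower bound | $\chi(R)$ |
|---|---|---|---|
| $R^*$ | 1.393 | $R^*$ | $R^*$ |
| 2.5 | 1.383 | 1.545 | 1.608 |
| 2.65 | 1.354 | 1.448 | 1.466 |
| 3 | 1.300 | 1.327 | 1.345 |
| 4 | 1.209 | 1.215 | 1.217 |

*Table 1: Bounds on $C^*(R)$. The first row uses Theorem 4, the next three use Theorem 3 with $k=2.4,\,2.25,\,2.1$, and the last uses Theorem 2.*

Our upper bound starts from the construction of Zaakour et al. and adds two ideas. Their *contract functions* keep the random seeds in the same order in every round, and we gain by changing this order before the predicted time. We also replace their delay equation by a greedy rule that is monotone by construction, which removes the feasibility assumption. Theorem 2 perturbs the interruption measure behind their lower bound, and Theorem 4 is a second-order refinement of their agnostic argument.

### 1.2 Further Related Work

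Consistency and robustness originate in the work of Lykouris & Vassilvitskii (2021) and Purohit et al. (2018). Optimal randomized tradeoffs for online bidding are due to Degryse et al. (2026) and Lee et al. (2026). The former also obtain a fourth-root gain near the agnostic optimum, analogous to the upper bound in (2). Their reduction from strategies to functions is not available for contract scheduling, and our lower bounds apply directly to arbitrary schedules.

Linear programs over consecutive actions were used for randomized bidding by Chrobak et al. (2008). Zilberstein et al. (2003) optimized contract sequences against a known deadline distribution by dynamic programming. The random truncation in Section 5 follows the shifting idea of Hochbaum & Maass (1985).

## 2 The Learning-Augmented Setting

A *run* is a set $Y\subset(0,\infty)$ of completion times with no accumulation point in $(0,\infty)$. Its contracts are the intervals between consecutive points of $Y\cup\{0\}$. We write $\ell(Y,T)$ for the length of the longest contract ending by time $T$, or $0$ if there is none. Requiring increasing lengths would change nothing. Indeed, one may drop every contract that is no longer than an earlier one, execute the others sooner, and continue a terminating run by doubling.

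A *schedule* $X$ is a random run. It is $R$-robust if $\mathbb E[\ell(X,T)]\ge T/R$ for all $T>0$. Its consistency for the prediction $\widehat T$ is $\widehat T/\mathbb E[\ell(X,\widehat T)]$, and $C^*(R)$ is the infimum of this quantity over $R$-robust schedules. By scaling, we take $\widehat T=1$ unless stated otherwise.

The geometric schedule $\{e^{x(i+\lambda)}:i\in\mathbb Z\}$, with $\lambda\sim\mathcal U[0,1)$, has $\mathbb E[\ell(X,T)]=T\,\Gamma(x)$, where

$$\Gamma(x)=\frac{(1-e^{-x})^2}{x},\qquad \Gamma'(x)=-\frac{(1-e^{-x})h(x)}{x^2},\qquad h(x)=1-(2x+1)e^{-x}.$$

The function $h$ has a unique positive zero $\alpha_*\approx1.256$, and $\max\Gamma=\Gamma(\alpha_*)=1/R^*$. Let $Q$ be the geometric schedule with $x=\alpha_*$, and set

$$\Delta=\frac1{R^*}-\frac1R,\qquad \nu=-\Gamma''(\alpha_*),\qquad c=\frac{\alpha_*^2\nu}{8}=\frac{2\alpha_*-1}{16R^*},\qquad \kappa=R^*(64c)^{1/4}.$$

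Given $R\ge R^*$, let $\alpha\ge\alpha_*$ solve $\Gamma(\alpha)=1/R$, and let $q=e^{-\alpha}$. For $q\le p\le1/(2-q)$, define

$$M(p)=1+\frac{\ln p+1-(2-q)p}{\alpha},$$

$$\Xi(p)=\alpha+\ln p+1+2q-q^2+p\big(\alpha q+(2-q)\ln p-2(2-q)\big).$$

On this interval $M$ is strictly increasing, and direct computation gives

$$M(q)=\frac1R,\qquad \Xi(q)=q\,\Xi'(q)=(1-q)h(\alpha),\qquad \Xi''(p)=\frac{(2-q)p-1}{p^2}\le0.\tag{4}$$

Let $p_R$ be the largest $p$ in the interval with $\Xi(p)\ge0$. The bound of Zaakour et al. is $\chi(R)=1/M(p_R)$. They show that $p_R=1/(2-q)$ for $R\ge R_c\approx2.538$, in which case $1/\chi(R)=1-\ln(2-q)/\alpha$.

## 3 Lower Bounds

Complete proofs for this section are in Appendix A.

### 3.1 Interruption measures

Let $\mu$ be a measure on $(0,\infty)$ with finite tails $S(t)=\mu([t,\infty))$. For a sequence $0=y_0<y_1<\dots<y_n$, put $s_i=S(y_i)$ for $1\le i\le n$, $s_{n+1}=s_{n+2}=0$, and $\sigma_i=s_i-s_{i+1}$. Its *payoff* is

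$$\sum_{i=1}^n(y_i-y_{i-1})\sigma_i=\sum_{i=1}^ny_i(s_i-2s_{i+1}+s_{i+2}).\tag{5}$$

Let $\operatorname{val}(S)$ be the supremum of all payoffs. We call a sequence *reduced* if $\sigma_1>\dots>\sigma_n>0$.

**Lemma 1.** *Every run satisfies $\int\ell(Y,t)\,d\mu(t)\le\operatorname{val}(S)$, and the supremum defining $\operatorname{val}(S)$ may be restricted to reduced sequences. If $S(1)=1$ and $S=0$ on $(1,\infty)$, then*

$$\frac1{C^*(R)}\le\operatorname{val}(S)-\frac1R\int_0^1(S(t)-1)\,dt.\tag{6}$$

### 3.2 Closed-form bounds

**Theorem 2.** *For every $R\ge R^*$,*

$$\frac1{C^*(R)}\le1-\frac{\ln2+2\ln(3/2)\,e^{-R}}{R}.$$

*Proof sketch.* The lower bound in (1) corresponds to $S(t)=\min\{1/t,2\}$ on $(0,1]$. We add a unit of mass at times of order $e^{-R}$. Since $S\le3$, reduced sequences have at most two points, and $\operatorname{val}(S)$ can be computed exactly. □

For moderate $R$, a measure that reaches all small time scales does better.

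**Theorem 3.** *For $k\in(2,3]$, define $v$ and $I$ by*

$$\frac1v=\frac{k(7k-11)}{(7k-4)(k-2)}+\frac1k-1,$$

$$I=\ln k+v\Big(\ln k+\frac1k+\frac34+\frac7{10}\ln\frac{17}{7k-4}-\frac3{10}\ln(k-2)\Big).$$

*Then $1/C^*(R)\le1+v-I/R$ for every $R\ge R^*$.*

*Proof sketch.* We take $S(t)$ proportional to $t^{-1/2}$ near $0$. Each term on the right of (5) is then bounded by the increment of a potential on pairs $(s_i,s_{i+1})$. □

### 3.3 Robustness close to the agnostic optimum

**Theorem 4.** *As $R\downarrow R^*$, we have $C^*(R)\ge R^*-(\kappa+o(1))(R-R^*)^{1/4}$. In particular, $C^*(R^*)=R^*$.*

*Proof sketch.* If the consistency is $R/b$, then the robustness constraint is slack throughout $[1,b)$, with total slack of order $(b-1)^2$. A slowly varying measure shows that the available slack is at most $(4+o(1))\sqrt{c\Delta}$. □

## 4 Upper Bounds

Throughout this section $R>R^*$. Complete proofs are in Appendix B.

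### 4.1 Greedy continuation

We begin with a condition under which a partial schedule can be continued robustly forever.

**Lemma 5.** *Let $\lambda\sim\mathcal U[0,1)$. Suppose that the run with seed $\lambda$ has last completion time $y_0(\lambda)$ and contains a contract of length $x_0(\lambda)$. Put*

$$m=\int_0^1x_0(\lambda)\,d\lambda,\qquad P=\int_0^1\Big[(1-e^{-\alpha\lambda})x_0(\lambda)-(1-q)e^{-\alpha\lambda}y_0(\lambda)\Big]d\lambda.$$

*If $\sup y_0\le Rm$ and $P>0$, then the runs can be extended to a schedule $X$ with $\mathbb E[\ell(X,T)]\ge T/R$ for all $T\ge\sup y_0$.*

The quantity $P$ generalizes the Laplace coefficient that Zaakour et al. use to motivate their parameters. Lemma 5 shows that its positivity is sufficient.

### 4.2 Reordered schedules

**Definition 6.** *Let $\pi$ be a measure-preserving bijection of $[0,1)$, and let $\tau\in(0,1)$. Put*

$$y(s)=qe^{\alpha\pi(s)},\qquad Z(s)=e^{Rs}\Big(1-R(2-q)\int_0^se^{-Rt}y(t)\,dt\Big),\tag{7}$$

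*and scale time so that $\widehat T=Z(1)$. The schedule $X_{\pi,\tau}$ draws $s\sim\mathcal U[0,1)$ and completes contracts at:*

1. *the times $q^jy(s)$, for all integers $j\ge0$;*
2. *the time $Z(s)$;*
3. *the time $Z(1)$, if $s<\tau$;*
4. *the times given by Lemma 5 for $\lambda=(s-\tau)\bmod1$, where $(x_0,y_0)$ equals $(Z(1)-Z(s),\,Z(1))$ if $s<\tau$, and $(Z(s)-y(s),\,Z(s))$ otherwise.*

*The pair $(\pi,\tau)$ is admissible if $Z>(2-q)y$ on $[0,1)$, $Rm\ge Z(1)$, and $P>0$.*

**Proposition 7.** *If $(\pi,\tau)$ is admissible, then $X_{\pi,\tau}$ is $R$-robust and has consistency at most $Z(1)/m$.*

When $\pi$ is the identity, steps 1–3 are those of Zaakour et al. A different order always improves their guarantee.

**Theorem 8.** *For every $R>R^*$, some admissible pair has $Z(1)/m<\chi(R)$. Hence $C^*(R)<\chi(R)$.*

*Proof sketch.* Exchange the two intervals of length $\varepsilon$ adjacent to $\tau$. This increases $m$ by $\Theta(\varepsilon^2)$, while $Z(1)$ and $P$ change by $O(\varepsilon^3)$. Decreasing $\tau$ by $\varepsilon^{5/2}$ makes $P$ positive and preserves the gain. □

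**Theorem 9.** *The expansions (2) and (3) hold.*

*Proof sketch.* For (2), we expand $\chi$ and compare with Theorem 4. For (3), we give the shortest early contracts to the seeds whose last completion by $\widehat T$ lies roughly in $[\widehat T/2,2\widehat T/3]$. The result matches Theorem 2. □

**Corollary 10.** *For every $R\ge2.65$, $C^*(R)$ is at most $1.02$ times the larger of the lower bounds given by Theorem 2 and by Theorem 3 with $k=13/6$.*

## 5 The Entire Frontier

For an integer $n\ge2$, let $N=n^2$, $t_j=(1+1/n)^j$, and $\mathcal G=\{t_j:-2N\le j\le N\}$. Consider the following program over random subsets $D$ of $\mathcal G$, viewed as runs:

$$\Lambda_n(R)=\max\ \mathbb E[\ell(D,1)]\quad\text{s.t.}\quad\mathbb E[\ell(D,t_j)]\ge\Big(\frac1R-\frac1n\Big)t_j\quad\text{for all }|j|\le N.\tag{8}$$

**Theorem 11.** *Program (8) is equivalent to a linear program of size polynomial in $n$. For $R>R^*$ and $n\ge4/\Delta$,*

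$$\Lambda_n(R)-\frac5{n\Delta}\le\frac1{C^*(R)}\le\Lambda_n(R)+\frac1n.$$

*Given rational $R>R^*$ and $\varepsilon>0$, an $R$-robust schedule of consistency at most $C^*(R)+\varepsilon$ can be computed in time polynomial in $1/\varepsilon$ and the encoding length of $R$.*

*Proof sketch.* Rounding any $R$-robust schedule to the grid gives a feasible solution. Conversely, we splice a solution into $Q$ at two random times, and restore exact robustness by mixing with $Q$. See Appendix C. □

## 6 Conclusion

We improved both sides of the randomized consistency–robustness tradeoff, found its sharp asymptotics at both ends, and showed how to attain every point of the frontier to arbitrary accuracy. It remains open whether $C^*(R)$ has a closed form. It is also open whether the frontier can be reached by contract functions, that is, without ever reordering the seeds.

## A Supplementary Material for Section 3

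### A.1 Proof of Lemma 1

Let $z_j$ be the jump times of $\ell(Y,\cdot)$ in increasing order, with $\infty$ following the last one if it exists. Then

$$\int\ell(Y,t)\,d\mu(t)=\sum_j\ell(Y,z_j)\,\mu([z_j,z_{j+1})).$$

The value $\ell(Y,z_j)$ is the length of the contract ending at $z_j$, so it is at most the distance to the previous jump time, or to $0$ if there is none. Each finite block of consecutive terms is therefore at most the payoff of its times $z_j$. This proves the first claim.

Write $x_i=y_i-y_{i-1}$ and $x_0=0$. If $\sigma_i\le\sigma_{i+1}$ for some $1\le i\le n$, then deleting $y_i$ changes the payoff by $x_i(\sigma_{i+1}-\sigma_i)+x_{i-1}\sigma_i\ge0$. Repeated deletions give a reduced sequence.

For (6), take expectations in the first claim. The atom at $1$ contributes $\mathbb E[\ell(X,1)]$. By robustness, the rest contributes at least $\frac1R\int_{(0,1)}t\,d\mu=\frac1R\int_0^1(S-1)$. □

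In the setting of (6), a reduced sequence has $\sigma_n=s_n\ge1$. Hence, whenever these indices exist,

$$s_{n-1}>2s_n,\qquad s_i>3\quad\text{for }i\le n-2.\tag{9}$$

### A.2 Proof of Theorem 2

Let $\eta=e^{-R}$, $L=\ln\frac32$ and $\delta=2L\eta$. Take $S=0$ on $(1,\infty)$ and $S(t)=\psi(t)/t$ on $(0,1]$, where

$$\psi(t)=\begin{cases}3t,&0<t\le2\eta/3,\\ 2\eta\big(1+\ln\frac{3t}{2\eta}\big),&2\eta/3\le t\le\eta,\\ 2t+\delta,&\eta\le t\le1/2,\\ 1+\delta,&1/2\le t\le2/3,\\ 1-2\eta\ln t,&2/3\le t\le1.\end{cases}$$

The function $\psi$ is continuous, and $t\psi'\le\psi$ on every piece. So $S$ is nonincreasing, with $S\le3$ and $S(1)=1$.

By (9), a reduced sequence has at most two points. A single point has payoff $\psi(y_1)\le1+\delta$.

With two points, (9) gives $s_2<3/2$. Hence $y_2\in(2/3,1]$ and $s_2\ge1/y_2$, so the payoff is at most

$$\psi(y_2)+\psi(y_1)-\frac{2y_1}{y_2}.$$

We have $\psi'\ge2/y_2$ to the left of $\eta y_2$ and $\psi'\le2/y_2$ to its right. The expression is thus largest at $y_1=\eta y_2$, where it equals $1-2\eta\ln y_2+2\eta\ln(3y_2/2)=1+\delta$. Therefore $\operatorname{val}(S)\le1+\delta$.

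Integrating piece by piece,

$$\int_0^1S=2\eta+\Big(\delta+\frac{\delta L}2\Big)+\big(1-2\eta+\delta(R-\ln2)\big)+(1+\delta)\ln\frac43+\Big(L+\frac{\delta L}2\Big).$$

This equals $1+\ln2+\delta+\delta R$. Now (6) gives $1/C^*(R)\le1-(\ln2+\delta)/R$. □

### A.3 Proof of Theorem 3

**The measure.** The function

$$E(s)=\frac{s}{7s-4}\cdot\frac{7s-11}{s-2}+\frac1s$$

is decreasing on $(2,\infty)$, as are both factors of its first term. Since $1+1/v=E(k)\ge E(3)>25/12$, we have $0<v<1$. Put

$$\varphi_1(s)=\frac{1+v}s-\frac v{s^2},\qquad\varphi_2(s)=\frac{v(7s-11)}{(7s-4)(s-2)}.$$

Let $\varphi$ equal $\varphi_1$ on $[1,k]$, $\varphi_2$ on $[k,3]$, and $21v/(4s^2)$ on $(3,\infty)$.

Since $\varphi_2(s)-\varphi_1(s)=v(E(s)-E(k))/s$, we have $\varphi=\min\{\varphi_1,\varphi_2\}$ on $(2,3]$. For $s>3$ we have $s\varphi(s)+v/s<25v/12<1+v$. Thus $\varphi\le\varphi_1$ everywhere. Moreover, $\varphi(1)=1$ and $\varphi$ is strictly decreasing, with a single downward jump just after $3$.

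Define $S(t)=\max\{s\ge1:\varphi(s)\ge t\}$ on $(0,1]$, and $S=0$ beyond $1$. Then $S(1)=1$, $t\le\varphi(S(t))$ on $(0,1]$, and $\int_0^1(S-1)=\int_1^\infty\varphi=I$. By (6), it suffices to show $\operatorname{val}(S)\le1+v$.

**The potential.** Let $W(0,0)=1+v$, and $W(a,b)=7v/(7a-4b)$ for $a>0$ and $0\le b\le a$. We claim that each triple $(s,a,b)=(s_i,s_{i+1},s_{i+2})$ of a reduced sequence satisfies

$$\varphi(s)(s-2a+b)\le W(a,b)-W(s,a).\tag{10}$$

Since $s-2a+b>0$ and $y_i\le\varphi(s)$, summing (10) bounds (5) by $W(0,0)$, as required. By (9), three cases cover all triples.

*Case 1: $a=b=0$.* Here (10) is the inequality $\varphi\le\varphi_1$.

*Case 2: $b=0$, $a\ge1$ and $2a<s\le3$.* Let

$$g(r)=\frac{7-11r}{r(7-4r)(1-2r)}.$$

Then (10) reads $s^2\varphi(s)\le v\,g(a/s)$, whereas $s^2\varphi_2(s)=v\,g(1/s)$. It is enough that $g$ increases on $[1/3,1/2)$, and on this interval

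$$(\ln g)'=\frac3{(1-2r)(7-11r)}+\frac4{7-4r}-\frac1r\ge2.7+0.7-3>0.$$

*Case 3: $s>3$ and $a>0$.* Put $r=a/s\in(0,1]$ and $t=(7a-4b)/s\in[3r,7r]$. Then (10) becomes

$$3-\frac{3r}4+\frac4{7-4r}\le\frac4t+\frac{3t}4.$$

The right side is convex, with minimum $2\sqrt3>3.464$ at $t=4/\sqrt3\approx2.309$.

- For $0.31\le r\le0.8$, the left side is convex and is below $3.462$ at both endpoints.
- For $r\ge0.8$, the worst case is $t=3r$. The inequality then follows from $9r(7-4r)\le441/16<28$.
- For $r\le0.31$, the worst case is $t=7r$, and we need $28-191r+378r^2-168r^3\ge0$. This polynomial is at least $28-191r+325.9r^2$, whose discriminant is negative. □

### A.4 Proof of Theorem 4

Fix $\zeta>0$. Constants in $O(\cdot)$ may depend on $\zeta$ only. For small $\varepsilon>0$, let

$$\psi(u)=\exp\big(\zeta-\sqrt{\zeta^2+\varepsilon^2u^2}\big),\qquad w=\psi-\frac{\psi'}2,\qquad S(e^u)=e^{-u}\psi(u).$$

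Then $\psi(0)=1$, $|\psi'|\le\varepsilon\psi$, $\psi^{(j)}=O(\varepsilon^j\psi)$ for $j=2,3$, and $\int_{\mathbb R}\psi\le2e^\zeta/\varepsilon$. In particular, $w>0$ and $S$ decreases to $0$. We first show that

$$\operatorname{val}(S)\le\Big(\frac1{R^*}+c\varepsilon^2+O(\varepsilon^3)\Big)\int_{\mathbb R}\psi.\tag{11}$$

**Decoupling.** Put $u_i=\ln y_i$, with $u_0=-\infty$ and $u_{n+1}=\infty$. The $i$-th term on the left of (5) is

$$(1-e^{u_{i-1}-u_i})\big(\psi(u_i)-e^{u_i-u_{i+1}}\psi(u_{i+1})\big).$$

Apply $ab\le\frac12w(u_i)a^2+\frac12b^2/w(u_i)$ and regroup. The payoff is at most $\sum_{i=0}^nH(u_i,u_{i+1})$, where, with $d=u'-u$ and $z=1-e^{-d}$,

$$H(u,u')=\frac{z^2w(u')}2+\frac{(\psi(u)-e^{-d}\psi(u'))^2}{2w(u)}.$$

At the ends, $H(-\infty,u)=w(u)/2$ and $H(u,\infty)=\psi(u)^2/(2w(u))$.

Let $G(d)=z^2d/12-ze^{-d}d/2$ and, for a sufficiently large constant $K$,

$$F=\frac w{R^*}+G(\alpha_*)\psi''+(c\varepsilon^2+K\varepsilon^3)\psi.$$

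Since $\int\psi'=\int\psi''=0$, inequality (11) follows once we prove $H(u,u')\le\int_u^{u'}F$.

**Long gaps.** Let $4\le d\le\infty$, with $\psi(\pm\infty)=0$. Then $H\le(\frac12+O(\varepsilon))(\psi(u)+\psi(u'))$. The function $F$ is positive for small $\varepsilon$. Integrating over two units next to each finite endpoint gives

$$\int_u^{u'}F\ge\Big(\frac2{R^*}-O(\varepsilon)\Big)(\psi(u)+\psi(u')).$$

This suffices because $2/R^*>0.8$.

**Short gaps.** Let $0<d\le4$. Below, $\psi$ and its derivatives are evaluated at $u$ unless indicated. By Taylor's theorem, $\psi-e^{-d}\psi(u')=zw(u)+\omega$, where

$$\omega=\tfrac12h(d)\psi'-\tfrac12e^{-d}d^2\psi''+O(d\varepsilon^3\psi).$$

Hence

$$H=\frac{z^2}2\big(w(u)+w(u')\big)+z\omega+\frac{\omega^2}{2w(u)}.$$

Let $\bar w$ be the mean of $w$ on $[u,u']$. The trapezoid rule gives $\frac12(w(u)+w(u'))=\bar w+d^2\psi''/12+O(\varepsilon^3\psi)$. Using $h(d)=O(d)$, we obtain, uniformly in $u$ and $d$,

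$$\frac Hd=\Gamma(d)\bar w-\frac d2\Gamma'(d)\psi'+G(d)\psi''+\frac{h(d)^2}{8d}\frac{\psi'^2}{\psi}+O(\varepsilon^3\psi).$$

Put $\xi=d-\alpha_*$. On $(0,4]$ we have $1/R^*-\Gamma(d)=\Theta(\xi^2)$ and $h(d)^2/d=O(\xi^2)$. Both $\Gamma'(d)$ and $G(d)-G(\alpha_*)$ are $O(|\xi|)$. Since $\bar w=(1+O(\varepsilon))\psi$,

$$\frac1\psi\Big(\frac Hd-\frac{\bar w}{R^*}-G(\alpha_*)\psi''\Big)\le\Gamma(d)-\frac1{R^*}+\frac{\varepsilon d}2|\Gamma'(d)|+O(\varepsilon\xi^2+\varepsilon^2|\xi|+\varepsilon^3).$$

The right side is negative unless $\xi=O(\varepsilon)$. In that case it equals

$$-\frac{\nu\xi^2}2+\frac{\varepsilon\alpha_*\nu|\xi|}2+O(\varepsilon^3)\le c\varepsilon^2+O(\varepsilon^3).$$

Replacing $\psi''$ and $\varepsilon^2\psi$ by their means on $[u,u']$ costs $O(\varepsilon^3\psi)$. Thus $H\le\int_u^{u'}F$, which proves (11).

**Bounding the consistency.** Let $X$ be $R$-robust with consistency $R/b$. We may assume $1<b\le R$. The quantity $e^{-u}\mathbb E[\ell(X,e^u)]$ is always at least $1/R$. For $u\ge0$ it is also at least $be^{-u}/R$, because $\ell$ is nondecreasing. In the variable $u$, the measure has density $e^{-u}(\psi-\psi')$, so Lemma 1 gives

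$$\frac1R\int_{\mathbb R}\psi+\frac1R\int_0^{\ln b}(be^{-u}-1)(\psi-\psi')\,du\le\operatorname{val}(S).$$

On $[0,\ln b]$ we have $\psi-\psi'=1+O(\varepsilon)$. Taking $\varepsilon=\sqrt{\Delta/c}$ in (11) yields

$$b-1-\ln b\le(4e^\zeta+o(1))R^*\sqrt{c\Delta}.$$

Since $\zeta$ is arbitrary and $R^*\sqrt\Delta\sim\sqrt{R-R^*}$, we get $b-1\le(1+o(1))(64c(R-R^*))^{1/4}$. This is the claimed bound. Finally, $C^*$ is nonincreasing and $Q$ has consistency $R^*$, so $C^*(R^*)=R^*$. □

## B Supplementary Material for Section 4

### B.1 Proof of Lemma 5

On $[-1,0)$, set $x(t)=x_0(t+1)$ and $B(t)=y_0(t+1)$. Set $B(0)=Rm$ and, for $t\ge0$,

$$x(t)=\max\{x(t-1),\,B(t)-B(t-1)\},\qquad B'(t)=R\big(x(t)-x(t-1)\big).$$

On each interval $[j,j+1)$ this is an ordinary differential equation whose right side is measurable in $t$ and Lipschitz in $B(t)$, with bounded data. It therefore has a unique locally absolutely continuous solution on $[0,\infty)$. This solution is nondecreasing and satisfies

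$$B(t)=R\int_{t-1}^tx(t')\,dt'\qquad(t\ge0).\tag{12}$$

Add to run $\lambda$ the completion times $B(\lambda+j)$ for integers $j\ge0$. By induction on $j\ge-1$, the run completes a contract of length at least $x(\lambda+j)$ by time $B(\lambda+j)$. Averaging over $\lambda$ and using (12) gives $\mathbb E[\ell(X,B(t))]\ge B(t)/R$ for $t\ge0$. For $\sup y_0\le T\le Rm$, we have $\mathbb E[\ell(X,T)]\ge m\ge T/R$. Since $B$ is continuous on $[0,\infty)$, it remains only to show that it is unbounded.

Suppose that $B$ is bounded. Then so is $x$, and $\widehat B=\int_0^\infty e^{-\alpha t}B(t)\,dt$ and $\widehat x=\int_0^\infty e^{-\alpha t}x(t)\,dt$ are finite. Integrating (12) against $e^{-\alpha t}$ and using $\alpha/R=(1-q)^2$ gives

$$(1-q)^2\widehat B=(1-q)\widehat x+\int_0^1(1-e^{-\alpha\lambda})x_0(\lambda)\,d\lambda.$$

Integrating $x(t)\ge B(t)-B(t-1)$ in the same way gives

$$\widehat x\ge(1-q)\widehat B-\int_0^1e^{-\alpha\lambda}y_0(\lambda)\,d\lambda.$$

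Together these imply $P\le0$, a contradiction. □

### B.2 Proof of Proposition 7

By (7),

$$Z(0)=1,\qquad Z'=R\big(Z-(2-q)y\big),\qquad(1-q)\int_0^1y=\frac1R.\tag{13}$$

Admissibility makes $Z$ increasing, so $y(s)<1\le Z(s)<Z(1)$.

Before time $1$, the schedule is geometric with parameter $\alpha$, because $\pi(s)$ is uniform. Thus $\mathbb E[\ell]=T/R$ for $T<1$.

At time $T=Z(t)$ with $0\le t\le1$, each seed $s\le t$ has completed a contract of length $Z(s)-y(s)$. Every other seed has one of length $(1-q)y(s)$. By (13),

$$\mathbb E[\ell(X_{\pi,\tau},Z(t))]\ge\frac1R+\int_0^t\big(Z-(2-q)y\big)=\frac{Z(t)}R.$$

Lemma 5 covers $T\ge Z(1)$. At time $Z(1)$, the expected length is at least $m$. □

### B.3 Proof of Theorem 8

First let $\pi$ be the identity, and put $p=qe^{\alpha\tau}$. Then $Z(s)=e^{\alpha s}$ and $Z(1)=1/q$. Direct integration gives

$$qm=\tau-\frac{p-q}\alpha+\frac{(1-q)(1-p)}\alpha=M(p),$$

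$$qP=M(p)-\int_0^\tau pe^{-\alpha s}(2-q-qe^{\alpha s})\,ds-2(1-q)p(1-\tau)=\frac{\Xi(p)}\alpha.$$

Since $R>R^*$, (4) gives $\Xi(q)>0$, so $q<p_R<1$. Define $\tau_R\in(0,1)$ by $p_R=qe^{\alpha\tau_R}$, and take $\tau=\tau_R-\varepsilon^{5/2}$. Constants below depend only on $R$. By concavity, $\Xi(p)\ge\Xi(q)(p_R-p)/(p_R-q)$. Hence, for the identity,

$$P=\Omega(\varepsilon^{5/2}),\qquad m/Z(1)=M(p_R)-O(\varepsilon^{5/2}).$$

Now let $\pi$ exchange $[\tau-\varepsilon,\tau)$ and $[\tau,\tau+\varepsilon)$ by translation, and fix all other points. The change in $y$ is $O(\varepsilon)$, is supported on these intervals, and has integral zero. By (7), the change in $Z$ is zero before the intervals, $O(\varepsilon^2)$ on them, and $O(\varepsilon^3)$ after them.

Consequently, the change in $Z$ affects $Z(1)$, $m$ and $P$ by $O(\varepsilon^3)$. The only other effect comes from the term $-y(s)$ in $x_0$, for $s\in[\tau,\tau+\varepsilon)$. There $y$ decreases by $\Theta(\varepsilon)$, which adds $\Theta(\varepsilon^2)$ to $m$ and does not decrease $P$.

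For small $\varepsilon$ we therefore have $P>0$ and

$$\frac m{Z(1)}\ge M(p_R)+\Omega(\varepsilon^2)>\frac1{\chi(R)}>\frac1R.$$

Also, $Z(s)-(2-q)y(s)=(1-q)^2e^{\alpha s}+O(\varepsilon)>0$. The pair is admissible, and Proposition 7 applies. □

### B.4 Proof of Theorem 9

Theorems 4 and 2 give the required lower bounds on $C^*(R)$.

**The limit $R\downarrow R^*$.** We have $\Delta\sim\nu(\alpha-\alpha_*)^2/2$, and hence $\Xi(q)=-\alpha^2\Gamma'(\alpha)\sim4\alpha_*\sqrt{c\Delta}$. By (4),

$$\Xi(q(1+t))=\Xi(q)(1+t)-\tfrac12(1-q)^2t^2+O(t^3).$$

As $\Xi$ is concave, it follows that $p_R=q(1+t)$ with

$$t^2\sim8R^*\sqrt{c\Delta}\sim\sqrt{64c(R-R^*)}.$$

Moreover, $R\,M(q(1+t))=1+t+O(t^2)$. So $\chi(R)=R^*-(\kappa+o(1))(R-R^*)^{1/4}$, and Theorem 8 gives (2).

**The limit $R\to\infty$.** Here $0\le R-\alpha\le2Rq\to0$. Let $L=\ln\frac32$, $\tau=1-(\ln2)/R$ and $a=\ln(4/3)/R$, so that $\tau+a=1-L/R$. Define

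$$\pi(s)=\begin{cases}s+a,&0\le s<\tau,\\ s-\tau,&\tau\le s<\tau+a,\\ s,&\tau+a\le s<1.\end{cases}$$

Then $y(s)\le\frac43qe^{Rs}$, so $Z(s)=e^{Rs}(1-O(Rq))$. In particular, $Z>(2-q)y$ for large $R$.

By definition, $m=\tau Z(1)-\int_0^\tau Z+\int_\tau^1(Z-y)$. Substituting $Z=Z'/R+(2-q)y$ gives

$$m=\tau Z(1)+\frac{Z(1)-2Z(\tau)+1}R-(2-q)\int_0^\tau y+(1-q)\int_\tau^1y.$$

Since $e^{R(1-\tau)}=2$, (7) gives $Z(1)-2Z(\tau)=-R(2-q)\int_\tau^1e^{R(1-s)}y(s)\,ds$. With the last identity in (13), this yields

$$\tau Z(1)-m=\int_0^\tau y+\int_\tau^1\big[(2-q)e^{R(1-s)}-2(1-q)\big]y(s)\,ds.$$

The first integral is $(\frac23+o(1))/R$. In the second, the interval $[\tau,\tau+a)$ contributes $O(q/R)$. Substituting $t=R(1-s)$, the remaining interval contributes

$$\frac1R\Big(\int_0^L(2-2e^{-t})\,dt+o(1)\Big)=\frac{2L-\frac23+o(1)}R.$$

As $Z(1)\sim e^R$, we obtain $m/Z(1)=\tau-(2L+o(1))e^{-R}/R$. For large $R$, this also gives $Rm\ge Z(1)$ and $P\ge m-2Z(1)/\alpha>0$. Proposition 7 now proves (3). □

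### B.5 Proof of Corollary 10

Mixing two schedules shows that $1/C^*$ is a concave function of $1/R$. Theorem 8 gives $1/C^*(2.65)\ge0.682$ and $1/C^*(3)\ge0.743$.

For $k=13/6$ we have $v<0.232$ and $I>1.426$. The function $1.232-1.426/R$ is affine in $1/R$. It is below $1.02\cdot0.682$ at $R=2.65$ and below $1.02\cdot0.743$ at $R=3$. By concavity, it is at most $1.02/C^*(R)$ on $[2.65,3]$.

For $R\ge3$, we have $\alpha\ge2.549$ and $q\le0.0782$. The difference $R-\alpha=\alpha q(2-q)/(1-q)^2$ decreases in $R$, so it is at most $0.451$. Hence $2\ln(3/2)e^{-R}\ge0.51q$. Using $\ln(2-q)\le\ln2-q/2$, we also have

$$\frac{\ln(2-q)}{(1-q)^2}-\ln2\le\frac{(2\ln2-\frac12)q}{(1-q)^2}\le1.05q.$$

So the right side of Theorem 2 exceeds $1/\chi(R)$ by at most $0.54q/3<0.02\cdot0.743$. Both $1/\chi(R)$ and $0.743$ are at most $1/C^*(R)$, which completes the proof. □

## C Supplementary Material for Section 5

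*Proof of Theorem 11.*

**Size of the program.** Form an acyclic graph on pairs $(y,x)$. Here $y\in\mathcal G\cup\{0\}$ is the latest completion time, and $x$ is the longest length so far, a difference of two points of $\mathcal G\cup\{0\}$. From $(y,x)$ there is an arc to $(y',\max\{x,y'-y\})$ for each $y'>y$ in $\mathcal G$. There is also an arc to a sink, for which we set $y'=\infty$.

Paths from $(0,0)$ to the sink correspond to subsets $D$. The value $\ell(D,T)$ is the label $x$ at the tail of the unique arc of the path with $y\le T<y'$. Distributions over paths give unit flows, and every unit flow decomposes into paths. Thus (8) is a linear program over unit flows in a graph with $O(N^4)$ arcs.

**From schedules to the program.** Take an $R$-robust schedule. Discard its completions after $t_N$, and round the others down to $\mathcal G\cup\{0\}$. Let $T=t_j$ with $|j|\le N$. A completion $y\le T$ moves by at most $y/n$ if $y\ge t_{-2N}$. Otherwise it moves by at most $t_{-2N}\le2^{-n}T\le T/n$.

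So each contract completed by $T$ loses at most $T/n$ of its length, and is still completed by $T$ if it does not vanish. The rounded schedule is feasible for (8), and $\Lambda_n(R)\ge1/C^*(R)-1/n$.

**From the program to schedules.** Let $D$ be optimal for (8). By monotonicity of $\ell$, we have $\mathbb E[\ell(D,T)]\ge(1/R-2/n)T$ for all $T\in[t_{-N},t_N]$.

Draw $D$, $Q$ and a uniform $J\in\{1,\dots,N\}$ independently. Let $X$ use the completions of $D$ in $(t_{-J},t_J]$ and those of $Q$ elsewhere. If two runs have the same completions in $(\theta,T]$, then their values of $\ell$ at $T$ differ by at most $\theta$. Therefore

$$\ell(X,T)\ge\begin{cases}\ell(Q,T),&T\le t_{-J},\\ \ell(D,T)-t_{-J},&t_{-J}<T\le t_J,\\ \ell(Q,T)-t_J,&T>t_J.\end{cases}$$

The expected amount subtracted is at most $\frac1N\sum_{t_j<T}t_j\le(n+1)T/n^2\le2T/n$. Hence

$$\mathbb E[\ell(X,T)]\ge\Big(\frac1R-\frac4n\Big)T\quad\text{for all }T,\qquad\mathbb E[\ell(X,1)]\ge\Lambda_n(R)-\frac2n.$$

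Now run $Q$ with probability $\rho=4/(n\Delta)\le1$, and $X$ otherwise. This schedule is $R$-robust, since

$$(1-\rho)\Big(\frac1R-\frac4n\Big)+\rho\Big(\frac1R+\Delta\Big)\ge\frac1R.$$

Its expected length at time $1$ is at least $\Lambda_n(R)-2/n-\rho\ge\Lambda_n(R)-5/(n\Delta)$, because $\Lambda_n(R)\le1$ and $\Delta<1/2$.

**Running time.** By Theorem 4 and $C^*\ge1$, there is an absolute constant $K$ with $R^*-C^*(R)\le K\Delta^{1/4}$ for all $R>R^*$. If $K\Delta^{1/4}\le\varepsilon$, output $Q$. Otherwise $1/\Delta=O(\varepsilon^{-4})$. Since $1\le C^*(R)\le R^*$, the construction above then reaches consistency $C^*(R)+\varepsilon$ with $n=O(\varepsilon^{-5})$, by solving one linear program of polynomial size. □
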